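# HOW MANY TERMS CAN A POLYNOMIAL PROJECTION INDEX CARRY?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall obtained $\sqrt n$-consistent orientation estimates from Legendre and Hermite projection indices when the number $m$ of terms lies in a certain band. The band ends at $n^{1/3}$ for the first index and at the square of that number for the second. We ask when the global maximizer ceases to be consistent at all, and what it estimates then. The squaring rule does not survive. For a smooth, compactly supported density, and under nondegeneracy conditions, the Legendre estimate is consistent if and only if $m=o(n)$. For $m\ge n^{2+\varepsilon}$ it is $\sqrt n$-consistent again, but for the direction that maximizes a measure of tail weight. The Hermite estimate, assuming only finite variance and a smoothness condition, is consistent whenever $m=o\{n^4/(\log n)^2\}$. Under a nondegeneracy condition this order is sharp. At $m=n^4$ the Hermite index selects the Friedman–Tukey direction. For smooth, compactly supported densities we also obtain a normal limit, at a nonstandard rate, over a wide range of powers of $n$.

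*AMS subject classifications.* Primary 62H99; secondary 62G20, 60G70.

*Key words and phrases.* Consistency, extreme values, Hermite functions, Legendre polynomials, projection pursuit, undersmoothing.

## 1. Introduction.

Exploratory projection pursuit looks for the direction in which a multivariate distribution is furthest from normal. Friedman [6] measured that distance by a Legendre series cut off after $m$ terms. Hall [9] used Hermite functions instead, and Cook, Buja and Cabrera [4] added the "natural Hermite" index.

Hall proved, under smoothness and tail conditions, that a local maximum of the empirical index is $\sqrt n$-consistent for the best direction if $m$ grows quickly enough but is $o(n^{1/3})$ for Legendre series, or $o(n^{2/3})$ for Hermite series. He pointed out that the second bound is the square of the first, and traced this to the sizes of the basis functions. Later studies of the choice of $m$, such as [4] and [18], concern small values. We know of none that determines the limit of the maximizer far beyond Hall's band.

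How large can $m$ be before the index points in a wrong direction, and which direction is that? Hall's rule suggests that the Hermite threshold should be the square of the Legendre one. It is nearly the fourth power. Under nondegeneracy conditions the answers are as follows.

| Index | Consistency is lost at | Index maximized beyond that point |
|---|---|---|
| Legendre | $m\asymp n$ | tail weight, $E[\Phi(1-\Phi)(\theta\cdot Y)]^{-1/2}$ |
| Natural Hermite | $m\asymp n^2$ | central mass, $E\phi(\theta\cdot Y)$ |
| Hermite | $m\asymp n^4/(\log n)^2$ | Friedman–Tukey, $\int g_\theta^2$ |

The first two rows assume a smooth, compactly supported density, and cover all $m\to\infty$. The third assumes finite variance and some decay of the characteristic function, and covers $m\le n^4(\log n)^C$ for any fixed $C$. We do not treat larger $m$ for the Hermite index. In each case we identify the limit throughout the transition.

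The explanation is that an empirical index is a double sum over pairs of observations. For the first two indices the diagonal terms depend on direction, and eventually they take over. For Hall's index they are asymptotically constant. That index is misled only by directions in which unusually many pairs of projected points nearly coincide, and the contest between such directions is settled by Poisson large deviations.

Section 2 introduces the indices and the main tool, a compound Poisson formula for the moment generating function of a sparse degenerate $U$-statistic. Sections 3 and 4 establish the thresholds, and Section 5 gives limit distributions.

Poisson limits for short interpoint distances go back to Silverman and Brown [16], and exponential bounds for degenerate $U$-statistics are given by Giné, Latała and Zinn [8]. We need the exact exponent, at probabilities that are powers of $n^{-1}$. The second moment argument of Section 4 is the one familiar from the random energy model [5]. Cattaneo, Jansson and Nagasawa [2] treat very small bandwidths for pairwise criteria that are convex in the parameter, which ours are not. Section 5 relies on Gaussian approximation [3, 11] and on Gaussian extreme value theory [15, 17]. See also [1], and see [14] for a Gaussian field minus a parabola.

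Throughout, $Y_1,\dots,Y_n$ are independent copies of a $p$-vector $Y$ with zero mean, identity covariance and density $g$. As in [9], the standardization is theoretical. We fix $p\ge2$ and put $d=p-1$ and $\ell=\log n$. The unit sphere is $\Omega$, the density of $\theta\cdot Y$ is $g_\theta$, and $\phi,\Phi$ are the standard normal density and distribution function. Gradients and Hessians of indices are taken on $\Omega$, and $C$ is a generic positive constant.

All our indices are even, so we identify $\theta$ with $-\theta$ and give estimates the sign nearer their target. A maximum is *regular* if it is global, unique up to sign, and has negative definite Hessian.

## 2. Three indices and their kernels.

Let $p_i$ be the orthonormal Legendre polynomials on $(-1,1)$, and $h_i$ the orthonormal Hermite functions. Put $N_m=\frac12\{(2m+1)^{1/2}+(2m+3)^{1/2}\}$. Each index is specified by a weight $\omega$ and an orthonormal basis $\{e_i\}$ of $L^2(dx/\omega)$. The last three columns below describe its kernel.

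| | $\omega$ | $e_i(x)$ | $M$ | $\psi(x)$ | $w(x)$ |
|---|---|---|---|---|---|
| Legendre | $1/(2\phi)$ | $p_i\{2\Phi(x)-1\}$ | $m+1$ | $\arccos\{1-2\Phi(x)\}$ | $1/\sin\psi(x)$ |
| Natural Hermite | $\phi$ | $2^{-1/4}\phi(x)^{1/2}h_i(x/\sqrt2)$ | $N_m/\sqrt2$ | $x$ | $\phi(x)$ |
| Hermite | $1$ | $h_i(x)$ | $N_m$ | $x$ | $1$ |

With $a_i(\theta)=Ee_i(\theta\cdot Y)$, $\hat a_i(\theta)=n^{-1}\sum_je_i(\theta\cdot Y_j)$ and $b_i=\int e_i\phi$, define

$$T(\theta)=\int(g_\theta-\phi)^2\omega=\sum_{i=0}^\infty\{a_i(\theta)-b_i\}^2,\qquad \hat T_m(\theta)=\sum_{i=0}^m\{\hat a_i(\theta)-b_i\}^2 .$$

In the notation of [9], $\hat T_m$ is $\hat I_m$ in the Legendre case and $\hat J_m$ plus a constant in the Hermite case. Let $\hat\theta$ be any global maximizer of $\hat T_m$. Write

$$S(z)=\frac{\sin z}{z},\qquad \chi(x)=e^x-1-x,\qquad \lambda=\frac{n^2}{2M},\qquad \beta=\frac{\log M}{M},$$

and $k_m(x,x')=\sum_{i\le m}e_i(x)e_i(x')$.

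**LEMMA 2.1.** *Uniformly on compact sets,*

$$(\pi/M)k_m(x,x')=\{w(x)w(x')\}^{1/2}S[M\{\psi(x)-\psi(x')\}]+O(\beta).$$

PROOF. For Hermite functions, Theorem 2.4 of [12] states that

$$|k_m(x,x')-(M/\pi)S\{M(x-x')\}|\le17t^2(2m+1)^{-1/2}\tag{2.1}$$

if $t\ge2$, $|x|,|x'|\le t$ and $m\ge2t^2$. The natural Hermite case follows by rescaling.

For Legendre polynomials, Laplace's formula [19, Theorem 8.21.2] gives

$$p_i(\cos\psi)=\{2/(\pi\sin\psi)\}^{1/2}\cos\{(i+\tfrac12)\psi-\pi/4\}+O(i^{-1}),$$

uniformly away from $0$ and $\pi$. Multiply two such expressions and sum over $i$. The terms involving the sum of the two angles have bounded partial sums. Those involving their difference $\delta$ contribute $\sum_{i\le m}\cos(i+\frac12)\delta=MS(M\delta)+O(1)$. The remainders total $O(\log m)$. □

For a bounded symmetric kernel $G$ on the support of $Y$, put

$$\bar G(y,y')=G(y,y')-EG(y,Y)-EG(Y,y')+EG(Y_1,Y_2),\qquad Z[G]=\sum_{j<k}\bar G(Y_j,Y_k).$$

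Our kernels will be dominated, up to $O(\beta)$, by multiples of $B_\theta(y,y')=\{1+M|\theta\cdot(y-y')|\}^{-1}$. Under the conditions of each later section, the one- and two-dimensional orthogonal projections of $Y$ have uniformly bounded densities. Direct integration then gives

$$\sup_yEB_\theta(y,Y)\le C\beta,\qquad \sup_yEB_\theta(y,Y)^2\le \frac CM,\qquad E(B_\theta B_{\theta'})(Y_1,Y_2)\le \frac{C\beta^2}{\sin\angle(\theta,\theta')}.\tag{2.2}$$

For the last bound, use the joint density where both projected differences are at most $1$ in absolute value. Elsewhere one factor is at most $1/M$.

**LEMMA 2.2.** *For each $K>0$ there is $\eta>0$ with the following property. Let $n^{1/3}\le M\le n^3$. Let $\mathcal G$ be a collection of at most $n^K$ symmetric kernels, each of which satisfies, for some $s>0$,*

$$|G|\le s,\qquad \sup_yE|G(y,Y)|\le s\beta,\qquad e^s\le n^\eta,\qquad n^2s^2\beta\le n^\eta .$$

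*Then on an enlarged probability space there is a random linear map $G\mapsto\tilde Z[G]$, equal to $Z$ with probability tending to $1$, such that uniformly on $\mathcal G$,*

$$\log Ee^{\tilde Z[G]}=\binom n2E\chi\{\bar G(Y_1,Y_2)\}+o(1).$$

PROOF. Put $q=16(K+2)$ and $\eta=1/(20q)$. Let $X_k=\sum_{j<k}\bar G(Y_j,Y_k)$ and $\varphi_k=E\{\chi(X_k)\mid Y_1,\dots,Y_{k-1}\}$. By degeneracy, the conditional mean of $e^{X_k}$ is $1+\varphi_k$.

We have $|\bar G|\le4s$ and $E|\bar G(y,Y)|\le4s\beta$. Hence $\gamma(y)=E\chi\{\bar G(y,Y)\}$ lies in $[0,8n^{-2+5\eta}]$, and

$$E\varphi_k=E\{1+\gamma(Y)\}^{k-1}-1=(k-1)E\gamma(Y)+O(n^{-2+10\eta}).\tag{2.3}$$

Let $\varphi_k^{(j)}$ be $\varphi_k$ with the $j$th summand of $X_k$ deleted. Put $V(y)=\sum_{i<k,\,i\ne j}\bar G(Y_i,y)$. Then

$$\varphi_k-\varphi_k^{(j)}=\int\big[e^{V(y)}\chi\{\bar G(Y_j,y)\}+\{e^{V(y)}-1\}\bar G(Y_j,y)\big]g(y)\,dy .$$

For fixed $y$, $V(y)$ is a sum of independent centred variables. Thus

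$$Ee^{\pm2qV(y)}\le\exp(32q^2ns^2\beta e^{8qs})\le2$$

for large $n$, and Rosenthal's inequality gives $\|V(y)\|_{2q}\le Cs\{1+(n\beta)^{1/2}\}$. By Hölder's inequality, $\|e^{V(y)}-1\|_q$ obeys the same bound. Minkowski's inequality, applied conditionally on $Y_j$, now yields

$$\|\varphi_k-\varphi_k^{(j)}\|_q\le Cs^2\beta\{e^{4s}+(n\beta)^{1/2}\}\le Cn^{-13/8+5\eta},$$

since $\beta\le n^{-1/4}$.

The $j$th martingale difference of $\varphi_k$ has at most twice this norm. Burkholder's inequality therefore gives $\|\varphi_k-E\varphi_k\|_q\le Cn^{-9/8+5\eta}$. Let $A_k$ be the event that $|\varphi_k-E\varphi_k|\le n^{-17/16}$ for every $G\in\mathcal G$. By Markov's inequality, $\sum_kP(A_k^c)=O(n^{-3/4})$.

Take Poisson processes $\Pi_k$ with intensities $(k-1)g(y)g(y')$, independent of each other and of the data. Define

$$\tilde X_k=X_k1_{A_k}+1_{A_k^c}\int\bar G\,d\Pi_k,\qquad \tilde Z[G]=\sum_k\tilde X_k .$$

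The event $A_k$ is determined by $Y_1,\dots,Y_{k-1}$. Condition on all $Y_j$ and $\Pi_j$ with $j<k$. On $A_k^c$ the logarithm of the conditional mean of $e^{\tilde X_k}$ is exactly $(k-1)E\gamma(Y)$, because $E\bar G=0$. On $A_k$ it has that value up to $O(n^{-17/16})$, by (2.3). Successive conditioning completes the proof. □

**LEMMA 2.3.** *Let $n^{1/3}\le M\le n^3$. Suppose that symmetric kernels $G_\theta$, $\theta\in\Omega$, satisfy $|G_\theta|\le C$, $\sup_yE|G_\theta(y,Y)|\le C\beta$, $n^2EG_\theta(Y_1,Y_2)^2\le v$ and*

$$|G_\theta-G_{\theta'}|(y,y')\le n^C(1+\|y\|+\|y'\|)\|\theta-\theta'\| .$$

*There is $\eta>0$ such that, whenever $0<s\le\eta\ell$ and $\lambda s^2\le n^\eta$,*

$$\sup_\theta|Z[G_\theta]|=O_p(\ell/s+vse^{4Cs}).$$

*In particular, if $v=O(\lambda)$, then*

$$\sup_\theta|Z[G_\theta]|=O_p\{(\lambda\ell)^{1/2}+\ell\}.\tag{2.4}$$

PROOF. Apply Lemma 2.2 to $\pm sG_\theta$, with $\theta$ in an $n^{-C-3}$-net. The logarithms of the moment generating functions are at most $vs^2e^{4Cs}+o(1)$, so Chernoff's inequality and a union bound give the result on the net. Passing to all of $\Omega$ costs $O_p(n^{-1})$. For (2.4), take $s=\min\{1,(\ell/\lambda)^{1/2}\}$. □

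## 3. Legendre and natural Hermite series.

Assume that

$$g\text{ is infinitely differentiable and compactly supported.}\tag{3.1}$$

Put $W(\theta)=Ew(\theta\cdot Y)$ and $\kappa_n=M/(\pi n)$, and define

$$T_\kappa=(T+\kappa W)/(1+\kappa)\quad(0\le\kappa<\infty),\qquad T_\infty=W .$$

**THEOREM 3.1.** *Assume (3.1), and use the Legendre or the natural Hermite index.*

(i) *If $m\to\infty$ and $\kappa_n\to\kappa\in[0,\infty]$, then the distance from $\hat\theta$ to the set of maximizers of $T_\kappa$ tends to $0$ in probability.*

(ii) *If $M\ge n^{2+\varepsilon}$ for some $\varepsilon>0$, and $W$ has a regular maximum at $\theta_W$, then $\hat\theta-\theta_W=O_p(n^{-1/2})$.*

**COROLLARY 3.1.** *In the same setting, suppose that $T$ is maximized only at $\pm\theta_1$, that $\nabla W(\theta_1)\neq0$, and that $m\to\infty$. Then $\hat\theta$ is consistent for $\theta_1$ if and only if $m=o(n)$ in the Legendre case, and if and only if $m=o(n^2)$ in the natural Hermite case.*

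The corollary follows by passing to subsequences, since $\nabla T_\kappa(\theta_1)\ne0$ for every $\kappa>0$.

There is no upper limit on $m$ in the theorem. In the Legendre case $w=\{4\Phi(1-\Phi)\}^{-1/2}$, which grows like $|x|^{1/2}e^{x^2/4}$. So with too many terms Friedman's index seeks out heavy tails, the very feature it was meant to discount. In the natural Hermite case $W$ is, up to a constant, the central mass index of [4].

The condition $\nabla W(\theta_1)\ne0$ fails under symmetry about the axis $\theta_1$. If the maximum is regular, however, an arbitrarily small perturbation secures it. Write $y=v\theta_1+z$ with $z\perp\theta_1$, and put $\gamma=(g_{\theta_1}-\phi)\omega$. Add to $g$ a small smooth term $f_1(v)f_2(z)$, supported where $g>0$, with $\int f_2=0$, $\int zf_2\ne0$, and $f_1$ orthogonal to $1$, $v$ and $\gamma'$. This preserves the first two moments, $g_{\theta_1}$ and $\nabla T(\theta_1)$. It changes $\nabla W(\theta_1)$ by $\int f_1w'\int zf_2$.

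We can arrange that $\int f_1w'\neq0$ unless $w'$ lies locally in the span of $1,v,\gamma'$ wherever $g_{\theta_1}>0$. In that event $g_{\theta_1}$ would agree, on a component of $\{g_{\theta_1}>0\}$, with a function analytic on $\mathbb R$. This is impossible, since $g_{\theta_1}$ is flat at the endpoints.

PROOF OF THEOREM 3.1. Put $H_\theta(y,y')=(\pi/M)k_m(\theta\cdot y,\theta\cdot y')$ and $Z(\theta)=Z[H_\theta]$. Expanding the square,

$$\hat T_m=\sum_{i\le m}(a_i-b_i)^2+2\sum_{i\le m}(a_i-b_i)(\hat a_i-a_i)+\frac M{\pi n^2}\sum_j\bar H_\theta(Y_j,Y_j)+\frac{Z}{\pi\lambda}.$$

By (3.1), $g_\theta(x)$ is smooth in $(\theta,x)$ and vanishes for large $|x|$. Integrate by parts repeatedly with the Legendre or Hermite differential operator. This shows that $\|a_i-b_i\|_{C^1(\Omega)}$ decreases faster than any power of $i$.

Each derivative of $e_i$ grows at most polynomially in $i$ on compact sets. Computing second moments in a Sobolev space that embeds in $C^1(\Omega)$ gives

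$$E\|\hat a_i-a_i\|_{C^1}\le C(i+1)^Cn^{-1/2}.$$

In the same way, $n^{-1}\sum_jw(\theta\cdot Y_j)-W(\theta)$ has $C^1$ norm $O_p(n^{-1/2})$. By Lemma 2.1 and (2.2),

$$|H_\theta|+|\bar H_\theta|\le C(B_\theta+\beta),\qquad \bar H_\theta(y,y)=w(\theta\cdot y)+O(\beta).$$

Hence, for $M\ge n^{1/3}$ and uniformly in $\theta$,

$$\hat T_m=(1+\kappa_n)(T_{\kappa_n}+R_n)+\frac Z{\pi\lambda}+O\Big(\frac{\log M}n\Big),\qquad \|R_n\|_{C^1}=O_p(n^{-1/2}).\tag{3.2}$$

If $n^{1/3}\le M\le n^3$, then (2.4) applies to $Z$. Next we show that

$$\sup_\theta|Z(\theta)|=O_p(1)\quad\text{if }M\ge n^{2+\varepsilon}.\tag{3.3}$$

We may take $\varepsilon\le1$. Let $B^0_\theta$ and $\beta_0$ be the versions of $B_\theta$ and $\beta$ for $M=n^{2+\varepsilon}$. Apply Lemma 2.3 to $B^0_\theta$, with $v=Cn^{-\varepsilon}$ and $s$ a small multiple of $\ell$. This gives $\sup|Z[B_\theta^0]|=O_p(1)$. Since $B_\theta\le B^0_\theta$ and $\beta\le\beta_0$,

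$$|Z(\theta)|\le C\sum_{j<k}\{B^0_\theta(Y_j,Y_k)+\beta_0\}\le C|Z[B^0_\theta]|+Cn^2\beta_0,$$

and (3.3) follows.

Together, (2.4) and (3.3) show that $\sup|Z|=o_p\{\lambda(1+\kappa_n)\}$ whenever $M\ge n^{1/3}$. Therefore $\hat T_m/(1+\kappa_n)\to T_\kappa$ uniformly, in probability.

For smaller $M$, use the fact that $\hat T_m$ increases with $m$. It lies between $\hat T_{m_0}$, for any fixed $m_0$, and $\hat T_{m_1}$, where $m_1$ is the least order with $M\ge n^{1/3}$. The upper bound converges uniformly to $T$. So does the lower bound, as $n\to\infty$ and then $m_0\to\infty$. This proves (i).

For (ii), note that $\pi\lambda\kappa_n=n/2$ and $\kappa_n\ge n$ for large $n$. By (3.2) and (3.3),

$$\hat T_m/\kappa_n=W+(1+\kappa_n^{-1})R_n+O_p(n^{-1}).$$

Comparing the values at $\hat\theta$ and $\theta_W$ gives

$$\|\hat\theta-\theta_W\|^2\le O_p(n^{-1/2})\|\hat\theta-\theta_W\|+O_p(n^{-1}),$$

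which is the assertion. □

## 4. Hermite series.

Here we impose no moment condition beyond the second. Assume only that

$$|Ee^{i\xi\cdot Y}|\le C(1+\|\xi\|)^{-3},\qquad\xi\in\mathbb R^p.\tag{4.1}$$

Let $F(\theta)=\int g_\theta^2$. This is the population form of the index of Friedman and Tukey [7]; see [10]. By Plancherel's identity and (4.1), $F$ is continuously differentiable. So is $T=F-2E\phi(\theta\cdot Y)+\int\phi^2$. Define

$$\Lambda(s)=\int_{-\infty}^\infty\chi\{sS(z)\}\,dz,\qquad \Psi_c(f)=\frac1\pi\inf_{s>0}\frac{f\Lambda(s)+c}{s},$$

$$J_c=T+\Psi_c(F)\quad(0\le c<\infty),\qquad J_\infty=F .$$

Then $J_0=T$, and $\Psi_c'>0$ for $c>0$.

**THEOREM 4.1.** *Assume (4.1), and use the Hermite index. Let $m\to\infty$ with $m\le n^4(\log n)^C$ for some fixed $C$, and suppose that*

$$4(p-1)(2m)^{1/2}n^{-2}\log n\to c\in[0,\infty].$$

*Then the distance from $\hat\theta$ to the set of maximizers of $J_c$ tends to $0$ in probability.*

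**COROLLARY 4.1.** *Assume (4.1), and suppose that $T$ is maximized only at $\pm\theta_1$. If $m\to\infty$ and $m=o\{n^4/(\log n)^2\}$, then $\hat\theta$ is consistent for $\theta_1$. If $\nabla F(\theta_1)\ne0$, then no other sequence $m\to\infty$ with $m\le n^4(\log n)^C$ gives consistency.*

Again the corollary follows by taking subsequences. Since $\nabla F(\theta_1)=2\nabla E\phi(\theta\cdot Y)|_{\theta=\theta_1}$, the perturbation described in Section 3, with $\phi$ in place of $w$, shows that the last condition is mild.

The index itself diverges once $m/n^2\to\infty$, as (4.2) below shows. Its maximizer nevertheless remains consistent until $m$ is nearly the square of that order.

PROOF OF THEOREM 4.1. In this proof $S_\theta(y,y')=S\{M\theta\cdot(y-y')\}$ and $Z(\theta)=Z[S_\theta]$.

*Step 1: Reduction to $Z$.* Suppose that $m\ge2n$. With probability tending to $1$, $\max_j\|Y_j\|^2\le n$. Apply (2.1) to each pair, with $t=\max(2,\|Y_j\|,\|Y_k\|)$. This gives, uniformly in $\theta$,

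$$\sum_{i\le m}\hat a_i^2=\frac M{\pi n^2}\sum_{j,k}S_\theta(Y_j,Y_k)+O_p(M^{-1}).$$

By Fourier inversion and (4.1), $(M/\pi)ES_\theta(y,Y)=g_\theta(\theta\cdot y)+O(M^{-2})$. The functions $g_\theta(\theta\cdot y)$ and $\phi(\theta\cdot y)$ are bounded and continuous in $\theta$, so they obey the uniform law of large numbers. Hoeffding's decomposition now yields, uniformly in $\theta$,

$$\hat T_m(\theta)=\frac M{\pi n}+T(\theta)+\frac{Z(\theta)}{\pi\lambda}+o_p(1).\tag{4.2}$$

If $c=0$, then $\lambda/\ell\to\infty$ and (2.4) gives $\sup|Z|=o_p(\lambda)$. This proves the theorem for $c=0$ and $m\ge2n$. If $m<2n$, sandwich $\hat T_m$ between $\hat T_{m_0}$ and $\hat T_{2n}$ as in Section 3. The lower limits increase uniformly to $T$, by Dini's theorem.

From now on $c>0$. Then $\ell^{-C}\le\lambda\le C\ell$. Put

$$\nu=d\log M,\qquad L=\exp(\ell^{1/2}),\qquad \Delta=\ell^{3/4},$$

and note that $\nu/\lambda\to c$.

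*Step 2: Generating functions.* Let $0\le s,s'\le C\log\ell$, so that $e^{s+s'}\le\ell^C$. Replacing $\bar S_\theta$ by $S_\theta$ changes $n^2E\chi(s\bar S_\theta)$ by $O(n^2\beta^2\ell^C)=o(1)$. By (4.1), the density of $\theta\cdot(Y_1-Y_2)$ is bounded and Lipschitz, uniformly in $\theta$, and equals $F(\theta)$ at $0$. A change of variable gives

$$\binom n2E\chi(s\bar S_\theta)=\lambda F(\theta)\Lambda(s)+o(1).$$

Also $\chi(x+x')-\chi(x)-\chi(x')=(e^x-1)(e^{x'}-1)$. Suppose that $\theta,\theta'$ make an angle between $L/M$ and $\pi/2$. By (2.2), the cross term for $s\bar S_\theta+s'\bar S_{\theta'}$ is then $O(\ell^Cn^2\beta^2M/L)=o(1)$.

Write $\tilde Z(\theta)=\tilde Z[S_\theta]$. For any collection of at most $n^C$ such choices of $(\theta,\theta',s,s')$, Lemma 2.2 gives, uniformly,

$$\log Ee^{s\tilde Z(\theta)+s'\tilde Z(\theta')}=\lambda F(\theta)\Lambda(s)+\lambda F(\theta')\Lambda(s')+o(1).\tag{4.3}$$

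No condition on the angle is needed when $s'=0$.

For $f$ in the range of $F$ and $\nu/2\le x\le2\nu$, define

$$u(f,x)=\inf_{s>0}\{\lambda f\Lambda(s)+x\}/s .$$

The minimizer $s=s(f,x)$ solves $s\Lambda'(s)-\Lambda(s)=x/(\lambda f)$, and $u=\lambda f\Lambda'(s)$. For $s$ bounded away from $0$, Laplace's method gives $\Lambda\asymp\Lambda''\asymp s^{-1/2}e^s$ and $s\Lambda'-\Lambda\asymp s^{1/2}e^s$. It follows that

$$C^{-1}\le s\le C\log\ell,\qquad \lambda\Lambda''(s)\le C\ell,\qquad \frac{\partial u}{\partial x}=\frac1s,\qquad \frac{\partial u}{\partial f}=\frac{\lambda\Lambda(s)}s\asymp\frac\ell{s^2}.\tag{4.4}$$

*Step 3: Upper bound.* We claim that, with probability tending to $1$,

$$Z(\theta)\le u\{F(\theta),\nu\}+C\Delta\quad\text{for all }\theta.\tag{4.5}$$

Take a net of mesh $1/(ML^2)$ with $O\{\exp(\nu+2d\ell^{1/2})\}$ points. At each of them, (4.3) and Chernoff's inequality give

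$$P[\tilde Z(\theta)>u\{F(\theta),\nu+\Delta\}]\le e^{-\nu-\Delta+o(1)}.$$

By a union bound and (4.4), the claim holds on the net.

To leave the net, split $Z=Z_1+Z_2$ by multiplying $S_\theta$ by the indicators of $\|y-y'\|\le L$ and of $\|y-y'\|>L$. In the second case one of the two points has norm exceeding $L/2$. By Chebyshev's inequality and (2.2), that kernel has $v\le C\lambda/L^2$. Lemma 2.3, with $s$ a small multiple of $\ell^{1/2}$, gives $\sup|Z_2|=O_p(\ell^{1/2})$.

Each partial derivative in $\theta$ of the first kernel is symmetric and bounded by $CMLB_\theta$, because $|S'(z)|\le C/(1+|z|)$. Applying (2.4) to these derivatives, divided by $ML$, gives $\sup\|\nabla Z_1\|=O_p(ML\ell)$.

So $Z$ changes by $O_p(\ell^{1/2})$ between a point and its nearest neighbour in the net. The right side of (4.5) changes by $o(1)$. This proves (4.5).

*Step 4: Lower bound.* Let $D$ be a fixed small open cap. We claim that, with probability tending to $1$,

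$$Z(\theta)\ge u\{F(\theta),\nu\}-C\Delta\quad\text{for some }\theta\in D.\tag{4.6}$$

Choose $N\asymp(M/L)^d$ points of $D$ at mutual distances at least $L/M$. For each of them, let $s_\theta$ and $u_\theta$ be the values of $s$ and $u$ at $(F(\theta),\nu-\Delta)$. Put

$$U_\theta=\exp\{s_\theta\tilde Z(\theta)-\lambda F(\theta)\Lambda(s_\theta)\},\qquad A_\theta=\{|\tilde Z(\theta)-u_\theta|\le\Delta/(2s_\theta)\}.$$

By (4.3), $EU_\theta\to1$ and $EU_\theta U_{\theta'}\to1$ for $\theta\ne\theta'$, uniformly.

Let $\delta=\ell^{-1/2}$. Apply (4.3) at $s_\theta\pm\delta$, and use $u_\theta=\lambda F(\theta)\Lambda'(s_\theta)$ together with (4.4). We obtain

$$E(U_\theta1_{A_\theta^c})\le e^{-\delta\Delta/(2s_\theta)}\sum_\pm E\big[U_\theta e^{\pm\delta\{\tilde Z(\theta)-u_\theta\}}\big]\le Ce^{-\delta\Delta/(2s_\theta)}\to0 .$$

On $A_\theta$ we have $U_\theta\le e^{\nu-\Delta/2}=o(N)$. Hence $N^{-1}\sum_\theta U_\theta1_{A_\theta}$ has mean tending to $1$ and second moment at most $1+o(1)$. With probability tending to $1$ it is positive, and so some $A_\theta$ occurs. By (4.4), this implies (4.6).

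*Step 5: Conclusion.* If $c<\infty$, then $\Delta=o(\lambda)$, and $u(f,\nu)/(\pi\lambda)=\Psi_{\nu/\lambda}(f)\to\Psi_c(f)$ uniformly in $f$. By (4.2), (4.5) and (4.6),

$$\sup_D\hat T_m-M/(\pi n)\to\sup_DJ_c$$

in probability, for every nonempty open set $D$. This gives the result.

If $c=\infty$, then $s(f,\nu)\to\infty$ uniformly in $f$. By (4.4), $\partial u/\partial f$ is of larger order than both $\lambda$ and $\Delta$. Fix $\varepsilon>0$. By (4.5) and (4.6), the supremum of $Z/\lambda$ over $\{F>\max F-\varepsilon\}$ exceeds its supremum over $\{F\le\max F-2\varepsilon\}$ by an amount tending to infinity in probability. Since $T$ is bounded, (4.2) shows that $P\{F(\hat\theta)\le\max F-2\varepsilon\}\to0$. □

## 5. Limit distribution.

We return to condition (3.1) and treat the three indices together. For the Hermite index set $\kappa_n=0$. Then (3.2) holds for it too, after the constant $M/(\pi n)$ is subtracted, because $w\equiv1$. Extend the definition of $F$ by

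$$F(\theta)=\int g_\theta^2w^2/\psi' .$$

**THEOREM 5.1.** *Assume (3.1), and let $M=\mathrm{const}\cdot n^\alpha+O(1)$, with a positive constant and $2/5<\alpha<2$. Put $\kappa=\lim\kappa_n$, and suppose that $T_\kappa$ has a regular maximum at $\theta_*$, with Hessian $-A$. Let $\theta_n$ be the maximizer of $T_{\kappa_n}$ near $\theta_*$, and define*

$$\sigma=\frac{\{2MF(\theta_*)/\pi\}^{1/2}}{n(1+\kappa_n)},\qquad \tau^2=\frac\sigma{\{(p-1)\log(M^2\sigma)\}^{1/2}} .$$

*Then $(\hat\theta-\theta_n)/\tau$ converges in distribution to $N(0,A^{-1})$ on the tangent space at $\theta_*$.*

For the Hermite index $\theta_n=\theta_1$. The theorem covers powers $m\sim n^\gamma$ with $4/5<\gamma<4$, and the error is of exact order $m^{1/8}n^{-1/2}(\log n)^{-1/4}$.

For the Legendre index the error about $\theta_n$ is of order

$$(\log n)^{-1/4}\min(m^{1/4}n^{-1/2},\,m^{-1/4}).$$

It is largest at $m\asymp n$, and then decreases as further terms are added. In every case the limiting covariance is an inverse Hessian and not a sandwich matrix.

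PROOF. *Step 1: Localization.* Parametrize $\Omega$ near $\theta_*$ by $\theta(x)=(1-\|x\|^2)^{1/2}\theta_*+x$, where $x\perp\theta_*$, and write $\theta_n=\theta(x_n)$. Put $\rho=\sigma^{1/2}\ell$ and $Q=M\tau$. The assumption on $M$ and the implicit function theorem provide $\varepsilon>0$ such that, for large $n$,

$$n\sigma\ge n^\varepsilon,\qquad Q\ge n^\varepsilon,\qquad \lambda\ge n^\varepsilon,\qquad \rho+\|x_n\|\le n^{-\varepsilon}.$$

By (3.2) and (2.4), $\|\hat\theta-\theta_n\|^2=O_p(\sigma\ell^{1/2})$. We may therefore restrict attention to $x=x_n+\tau t$ with $\|t\|\le\rho/\tau$.

Put $Z^*(t)=Z[H_{\theta(x)}]/\{\pi\lambda F(\theta_*)\}^{1/2}$. Let $u$ be any sequence with $u^2\sim2d\log Q$, so that $u\tau^2/\sigma\to1$. Taylor expansion in (3.2) shows that, apart from terms free of $t$, $u\hat T_m/\{\sigma(1+\kappa_n)\}$ equals

$$u\{Z^*(t)-u\}-\tfrac12t^{\mathsf T}A_nt+o_p(1),\tag{5.1}$$

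uniformly in $t$, for nonrandom matrices $A_n\to A$. Indeed, the remainder is $(u/\sigma)O_p(\rho^3+\rho n^{-1/2}+\ell/n)$.

*Step 2: Covariance.* For $\xi\perp\theta_*$, define

$$r(\xi)=\frac1{F(\theta_*)}\iiint S\{\psi'(v)\,\xi\cdot(z-z')\}\frac{w(v)^2}{\psi'(v)}\,g(v\theta_*+z)\,g(v\theta_*+z')\,dv\,dz\,dz',$$

where $z,z'\perp\theta_*$. Then $r(\xi)=ES(\xi\cdot\Xi)$ for a bounded random vector $\Xi$ with a bounded density. So $r$ is the covariance of a smooth stationary Gaussian field $X$ with unit variance and nondegenerate gradient. Moreover, $|r(\xi)|<1$ for $\xi\ne0$, and $r(\xi)=O(\|\xi\|^{-1}\log\|\xi\|)$ at infinity.

We claim that, with $\delta=\varepsilon/10$ and $\xi=Q(t'-t)$,

$$\operatorname{cov}\{Z^*(t),Z^*(t')\}=r(\xi)+O(n^{-\delta}\ell^2)\tag{5.2}$$

uniformly. Let $\theta,\theta'$ be the corresponding directions. The left side is $(1-n^{-1})ME(\bar H_\theta\bar H_{\theta'})/\{\pi F(\theta_*)\}$. If $\|\xi\|\ge n^\delta$, it is $O(n^{-\delta}\ell^2)$ by (2.2), and so is $r(\xi)$.

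Suppose that $\|\xi\|<n^\delta$. Replacing each $\bar H$ by the leading term in Lemma 2.1 costs $O(M\beta^2)$. In the expectation over $(y,y')$, use the coordinates $v=\theta\cdot y$ and $v'=\theta\cdot y'$, together with the projections $z,z'$ of $y,y'$ orthogonal to $\theta_*$. Put $\zeta=M\{\psi(v)-\psi(v')\}$.

By the Cauchy–Schwarz inequality, the region $|\zeta|>n^{2\delta}$ contributes $O(n^{-\delta})$. On the rest,

$$M\{\psi(\theta'\cdot y)-\psi(\theta'\cdot y')\}=\zeta+\psi'(v)\,\xi\cdot(z-z')+O(n^{3\delta-\varepsilon}).$$

Change variable from $v'$ to $\zeta$. In the smooth factors, replace $v'$ by $v$ and both directions by $\theta_*$. The total error is $O(n^{5\delta-\varepsilon})$. Finally, extend the integral to all $\zeta$, at cost $O(n^{-\delta})$, and use $\int S(\zeta)S(\zeta+a)\,d\zeta=\pi S(a)$. This gives (5.2).

*Step 3: Gaussian approximation.* We use two known results.

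The first is Theorem 2 of [11], with $q=\infty$, specialized as follows. Take at most $n^C$ degenerate kernels with $|G|\le C$, $\sup_yEG(y,Y)^2\le C/M$ and $EG^2\ge1/(CM)$, and let $\lambda\ge1$. Then, uniformly over rectangles, the law of the vector $(Z[G])$ differs from the centred normal law with the same covariance by at most

$$C\ell^C\big\{(M\max_G\|G\star G\|_2)^{1/2}+(n^{-1}+\lambda^{-1})^{1/4}\big\},$$

where $G\star G(y,y')=EG(y,Y)G(Y,y')$. For $G=\bar H_\theta$, Schur's test bounds the operator norm by $C\beta$. Hence $\|G\star G\|_2\le C\beta M^{-1/2}$, and the bound tends to $0$.

The second is Proposition 2.1 of [3]. If two centred normal $N$-vectors have covariances differing by at most $b$ in each entry, and one has unit variances, then their distribution functions differ by at most $Cb^{1/2}\log N$.

Apply these results and (5.2) on a grid of mesh $n^{-C}$. For large $C$, neither $uZ^*(t)$ nor $uX(Qt)$ varies by more than $o_p(1)$ within a cell. So, in finding the joint limit law of the suprema of (5.1) over a box $D$ and over its complement, we may replace $Z^*(t)$ by $X(Qt)$.

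*Step 4: Extremes.* Theorem 7.1 of [15] and Theorem 3.1 of [17], after a linear change of coordinates, provide a constant $c_r>0$ with two properties. The maximum of $X$ over a unit cube exceeds $u$ with probability asymptotic to $c_ru^{d-1}e^{-u^2/2}$. And if $u\to\infty$ is chosen so that $c_rQ^du^{d-1}e^{-u^2/2}=1$, then for every cube $I$ and real $v$,

$$P\Big\{\max_{t\in I}X(Qt)\le u+v/u\Big\}\to\exp(-|I|e^{-v}).\tag{5.3}$$

This choice satisfies $u^2\sim2d\log Q$.

The events in (5.3) for finitely many disjoint closed cubes are asymptotically independent. To see this, restrict $X$ to a grid of mesh $Q^{-1/(4d)}$. That changes the maxima by $o_p(1/u)$, since the largest gradient is $O_p(\ell^{1/2})$. Correlations between different cubes are $O(Q^{-1}\log Q)$. The normal comparison lemma [13, Theorem 4.2.1] then bounds the departure from independence by

$$CQ^{2d+1/2}(Q^{-1}\log Q)\,e^{-u^2}=O(Q^{-1/2}\log Q).$$

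For $v$ bounded below, the maximum of $X$ over a unit cube exceeds $u+v/u$ with probability at most $CQ^{-d}e^{-v/2}$. Put

$$V(t)=u\{X(Qt)-u\}-\tfrac12t^{\mathsf T}A_nt .$$

By a union bound, the probability that $V$ exceeds a fixed level on a set $I$ with Lebesgue-null boundary has upper limit at most $C\int_Ie^{-t^{\mathsf T}At/8}dt$.

Now cover all but a small part of a large ball by disjoint small closed cubes, each lying in $D$ or in $D^c$. The last bound disposes of the uncovered region, and on each cube the quadratic is nearly constant. With $\mu(dt)=e^{-t^{\mathsf T}At/2}dt$, we conclude from (5.3) that

$$P\Big(\sup_DV\le v,\ \sup_{D^c}V\le v'\Big)\to\exp\{-e^{-v}\mu(D)-e^{-v'}\mu(D^c)\}.$$

The two limits are independent Gumbel variables. The first exceeds the second with probability $\mu(D)/\mu(\mathbb R^d)$. Hence the maximizer $\hat t$ of (5.1) converges in distribution to $N(0,A^{-1})$. Since $\hat\theta-\theta_n=\tau\hat t+o_p(\tau)$, the theorem follows. □
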